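\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ch}{\mathcal{K}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sO}{\tilde{O}}
\newcommand{\rem}{\mathbin{\mathrm{rem}}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\diag}{diag}

\title{Displacement rank as an approximation ratio:\\
sparse solutions and sparse nullspace bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

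\begin{document}
\maketitle

\begin{abstract}
For a general matrix, the sparsest solution of a linear system and the sparsest
nullspace basis are NP-hard to approximate within any constant. We ask whether
a small displacement rank $\alpha$ helps, and find that the answer depends on
the displacement operator. For an $m\times n$ Cauchy-like matrix with distinct
nodes, over any field, we compute the pivot set of a nullspace basis that is
within a factor $\alpha$ of the sparsest one, vector by vector. We also
approximate the sparsest solution and the sparsest residual within $\alpha+1$,
the latter for Vandermonde-like matrices too. The algorithms are deterministic
and use $\sO(\alpha^{\omega-1}(m+n))$ field operations, which up to logarithmic
factors is the best known cost of finding any solution. For fixed
$\alpha\ge2$, a polynomial-time algorithm with a constant ratio below $\alpha$
would solve noisy polynomial reconstruction in a range that cryptography
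assumes to be hard. Over finite fields given in the input, approximating the
sparsest solution within $2-\varepsilon$ is NP-hard under randomized reductions
already for $\alpha=2$. In contrast, for Toeplitz-like matrices of displacement
rank at most $3$, over any finite field, all three problems remain NP-hard to
approximate within every constant.
\end{abstract}

\noindent\textbf{Key words.} structured matrices, displacement rank, sparse
solutions, nullspace, minimum distance, approximation algorithms, polynomial
matrices

\smallskip
\noindent\textbf{MSC codes.} 68W30, 15B05, 68W25, 68Q17, 94B35

\section{Introduction}

A linear system rarely comes with exactly one solution. When it has many, one
often wants a solution, or a basis of the nullspace, with few nonzero entries.
When it has none, one wants to violate few equations. These tasks are
intractable for general matrices. This article studies them for matrices of
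small displacement rank.

\paragraph{The displacement structure.}
Let $\K$ be a field, let $Z_n$ be the $n\times n$ matrix with ones just below
the diagonal and zeros elsewhere, and let $D(x)$ be the diagonal matrix of a
list $x$. Following \cite{KKM,Pan}, we attach three displaced matrices to
$A\in\K^{m\times n}$:
\[
\underbrace{A-Z_mAZ_n^\T}_{\text{Toeplitz-like}},\qquad
\underbrace{A-D(x)AZ_n^\T}_{\text{Vandermonde-like}},\qquad
\underbrace{D(x)A-AD(y)}_{\text{Cauchy-like}}.
\]
Throughout, the \emph{nodes} $x_1,\dots,x_m,y_1,\dots,y_n$ are known and
pairwise distinct. Once a structure is chosen, the rank of the displaced matrix
is the \emph{displacement rank} of $A$. A factorization of the displaced matrix
as $GH^\T$, where $G$ and $H$ have $\alpha$ columns, is a \emph{generator of
length $\alpha$}. It determines $A$.

Linear systems given in this form can be solved in
$\sO(\alpha^{\omega-1}(m+n))$ operations by randomized algorithms \cite{BJMS}.
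Khichane and Neiger \cite{KN} recently reached this bound deterministically,
and also computed the nullspace within it. Their output consists of at most
$\alpha+1$ polynomials, each with a bound on the degree of its multipliers.
They explain this shape by the fact that multiplication by the variable nearly
preserves the nullspace \cite[Rem.~5.15]{KN}. Our starting point is that, when
vectors represent evaluations of polynomials, such degree bounds also measure
sparsity.

\paragraph{Problems and context.}
The \emph{weight} $\wt(u)$ of a vector is its number of nonzero entries. Let
$\nu$ be the nullity of $A$. For $1\le i\le\nu$, let $d_i$ be the least $d$ such
that $A$ has $i$ independent null vectors of weight at most $d$. Greedy
selection gives a nullspace basis with weights exactly $d_1,\dots,d_\nu$, and
the $i$th smallest weight in any basis is at least $d_i$.

\begin{problem}[Sparsest nullspace basis]\label{pb:basis}
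Given $A$, find a basis $z_1,\dots,z_\nu$ of its nullspace with $\wt(z_i)=d_i$
for all $i$.
\end{problem}

\begin{problem}[Sparsest solution]\label{pb:sol}
Given a consistent system $Au=v$, find a solution $u$ of least weight.
\end{problem}

\begin{problem}[Sparsest residual]\label{pb:res}
Given $A$ and $v$, find $u$ that minimizes $\wt(v-Au)$.
\end{problem}

An approximation within a factor $\gamma$ may exceed each of these weights by
that factor. Problem~\ref{pb:basis} contains the \emph{sparsest null vector}
problem, which asks only for $z_1$; our lower bounds hold already for it. In
coding terms, $d_1$ is a minimum distance, and Problems~\ref{pb:sol}
and~\ref{pb:res} are two forms of the nearest codeword problem.

\paragraph{General matrices.}
The complexity of Problem~\ref{pb:basis} was studied by Coleman and Pothen
\cite{CP}. Approximating Problems~\ref{pb:sol} and~\ref{pb:res} within any
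constant is NP-hard \cite{ABSS}, and so is approximating $d_1$ over any finite
field \cite{DMS,CW}. The known polynomial-time ratios are almost linear in the
dimension, such as $O(n/\log n)$ for the binary nearest codeword problem
\cite{BK,APY}.

\paragraph{Structured matrices and decoding.}
The nullspace of a Cauchy matrix, for which $\alpha=1$, is a generalized
Reed--Solomon code. Its minimum distance is known, and decoding up to half that
distance gives a $2$-approximation for Problem~\ref{pb:sol}. Exact decoding is
NP-hard \cite{GV}, as is decoding at radii near the covering radius
\cite{GGG,WZ}.

Larger values of $\alpha$ give many more codes, including sums and
intersections of generalized Reed--Solomon codes on the same nodes, twisted
Reed--Solomon codes \cite{BPR}, and codes from rational normal scrolls
\cite{HJ}. Decoders have been designed for particular families, and the
error-correcting pairs of \cite{Pel} give a general method once auxiliary codes
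of large enough distance are at hand. Small displacement rank alone does not
guarantee such distances. We do not know of earlier polynomial-time algorithms
for any of the three problems, on all matrices of displacement rank
$\alpha\ge2$, with a ratio that depends only on $\alpha$.

\paragraph{Main results.}
Let $J$ index a basis of the column space of $A$. For each $j\notin J$ there is
a unique null vector supported in $J\cup\{j\}$ whose $j$th entry is $1$. These
vectors form the \emph{fundamental basis} of $J$. Writing all of them down may
take more than our time bound, so we represent this basis by $J$. Any one of
its vectors is then obtained by solving one structured system.

\begin{theorem}\label{thm:main}
Let $\K$ be any field, and let $A\in\K^{m\times n}$ be given by a generator of
length $\alpha$, with $1\le\alpha\le\min(m,n)$. Each of the following tasks has
a deterministic algorithm using $\sO(\alpha^{\omega-1}(m+n))$ operations in
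$\K$.
\begin{enumerate}
\item[(a)] For Cauchy-like $A$, find a set $J$ whose fundamental basis, suitably
ordered, satisfies $\wt(z_i)\le\alpha(d_i-1)+1$ for all $i$.
\item[(b)] For Cauchy-like $A$, if Problem~\ref{pb:sol} has optimum $t\ge1$, find
a solution of weight at most $(\alpha+1)(t-1)+1$.
\item[(c)] For Cauchy-like or Vandermonde-like $A$, if Problem~\ref{pb:res} has
optimum $t\ge1$, find $u$ with $\wt(v-Au)\le(\alpha+1)(t-1)+1$.
\end{enumerate}
\end{theorem}

The case $t=0$ is detected and solved by \cite{KN}. When $t$ is small compared
with the minimum distance, the answers in (b) and (c) are exact
(Corollary~\ref{cor:decode}).

To see whether these ratios can be lowered, consider \emph{noisy polynomial
reconstruction}. An instance over $\F_Q$ consists of distinct $y_1,\dots,y_n$
and values $z_1,\dots,z_n$. There is a hidden polynomial $f$ of degree at most
$k$, and a hidden set $S$ on which $z_j=f(y_j)$. The other $z_j$ are independent
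and uniform. The goal is to find $f$.

\begin{theorem}\label{thm:tight}
Fix an integer $\alpha\ge2$ and a real $\gamma$ with $1\le\gamma<\alpha$.
Suppose that, over finite fields, one of the following can be approximated
within $\gamma$ in polynomial time:
\begin{itemize}
\item the sparsest null vector, or Problem~\ref{pb:sol}, for Cauchy-like matrices
of displacement rank at most $\alpha$;
\item Problem~\ref{pb:res} for Cauchy-like, or for Vandermonde-like, matrices of
displacement rank at most $\alpha+1$.
\end{itemize}
Then there are constants $a,b$ such that noisy polynomial reconstruction with
$k\ge1$, $|S|\ge ak$ and $Q\ge n^b$ can be solved in time polynomial in $n$ and
$\log Q$, with failure probability at most $2^{-k}$ over the noise.
\end{theorem}

The conclusion puts no upper bound on $n/k$; for instance it allows
$n=k^{100}$. The Guruswami--Sudan algorithm \cite{GS} needs $|S|>\sqrt{kn}$, and
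the recent decoders that reach capacity \cite{BCPZZ,Jer} run in polynomial time
when $|S|\ge k+\varepsilon n$ for fixed $\varepsilon$. With $|S|=ak$, both
conditions force $n/k$ to be bounded. Hardness far beyond this range is a
cryptographic assumption \cite{NP,KY}. Under it, the ratio in
Theorem~\ref{thm:main}(a) is optimal for every $\alpha$, and those in (b) and (c)
are optimal up to additive terms $1$ and $2$. A smaller gap follows from a
worst-case assumption.

\begin{theorem}\label{thm:np}
Fix $\gamma$ with $1\le\gamma<2$, and let the input include a finite field of
characteristic $2$. For Cauchy-like matrices, it is NP-hard under randomized
reductions to approximate within $\gamma$ Problem~\ref{pb:sol} at displacement
rank at most $2$, and the sparsest null vector at displacement rank at most $3$.
\end{theorem}

Three problems and three structures make nine cases. Theorem~\ref{thm:main}
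covers the four in which a diagonal matrix acts on the coordinates being
counted. In the other five it is a shift that acts on them, and the structure
does not help.

\begin{theorem}\label{thm:shift}
Over any field, a feasible unstructured instance of Problem~\ref{pb:sol}, or of
the sparsest null vector, reduces in polynomial time to
\begin{enumerate}
\item[(a)] the same problem for a Toeplitz matrix;
\item[(b)] the same problem for a Vandermonde-like matrix of displacement rank at
most $3$, given polynomially many distinct field elements.
\end{enumerate}
Problem~\ref{pb:sol} also reduces to
\begin{enumerate}
\item[(c)] Problem~\ref{pb:res} for a Toeplitz-like matrix of displacement rank
at most $3$.
\end{enumerate}
The reductions preserve the optimum and the approximation ratio. In particular,
these problems are NP-hard to approximate within any constant, over each finite
field for (a) and (c), and over its extensions of polynomial size for (b).
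\end{theorem}

\paragraph{Overview of the approach.}
The first two steps of the solver in \cite{KN} amount to a change of basis in
the row space of a Cauchy-like matrix. After it, the rows form $\alpha$
\emph{chains}
\[
w_k,\quad w_kD(y),\quad\dots,\quad w_kD(y)^{\delta_k-1}\qquad(1\le k\le\alpha).
\]
Define the \emph{level} of a column as the length of the longest chain that is
nonzero there. The argument behind the BCH bound shows that a null vector using
a column of level $\lambda$ has weight greater than $\lambda$. On the other
hand, all columns of level at most $\lambda$ together have rank at most
$\alpha\lambda$. It therefore suffices to choose pivots in order of increasing
level.

For Problems~\ref{pb:sol} and~\ref{pb:res}, we enlarge the relevant space by
repeated multiplication by the diagonal matrix and collect the unit vectors
that appear. This is akin to error location in \cite{Pel,SSV}. The located set
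may be much larger than the optimal support, so we bound its rank and extract a
basis from it.

Theorem~\ref{thm:tight} uses the matrix of Sudan's interpolation step
\cite{Sud}: we show that its sparse column dependencies lie almost entirely on
the hidden set. Theorem~\ref{thm:np} combines the locally dense codes idea of
\cite{DMS} with the packing of many equations into one over an extension field,
as in \cite{GV}. Theorem~\ref{thm:shift} spreads a dense matrix along a Golomb
ruler.

\paragraph{Perspectives.}
We do not know whether the NP-hardness ratio grows with $\alpha$ for
Cauchy-like matrices. Under the reconstruction assumption, the best ratio for
Problem~\ref{pb:sol} lies between $\alpha$ and $\alpha+1$, and we leave its
value open. Repeated nodes are not treated here.

\paragraph{Outline.}
Section~\ref{sec:notation} lists the results that we use.
Section~\ref{sec:chains} develops chain descriptions, and
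Section~\ref{sec:algo} proves Theorem~\ref{thm:main}. The lower bounds are in
Section~\ref{sec:diag} for diagonal operators and in Section~\ref{sec:shift} for
shifts.

\section{Notation and known results}\label{sec:notation}

We fix a feasible exponent $2<\omega\le3$ for matrix multiplication, and
$\sO(\cdot)$ omits logarithmic factors. Polynomial arithmetic, multipoint
evaluation and interpolation have quasilinear cost \cite{GG}. The indeterminate
is $X$, and $f_y=\prod_j(X-y_j)$. A condition $\deg q<\delta$ with $\delta\le0$
means $q=0$. Rows and columns of a matrix $W$ are $W_{k*}$ and $W_{*j}$. For a
set $S$ of indices, $W_S$ is the submatrix with columns in $S$, and $\K^S$ is
the space of vectors supported in $S$. The unit vectors are $e_j$. When
speaking of subspaces of $\K^n$ we identify row and column vectors.

We use the following deterministic algorithms, valid over any field.

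\begin{enumerate}
\item[(F1)] \emph{Vector M-Pad\'e approximation} \cite[Prop.~4.8]{KN}. Let $M$
have degree $d\ge\alpha$ and let $g\in\K[X]^{1\times\alpha}$ have degree less
than $d$. In $\sO(\alpha^{\omega-1}d)$ operations one finds a column reduced
matrix $P$ whose columns are a basis of $\{p: gp=0\bmod M\}$. Its determinant
divides $M$, and its column degrees sum to $\deg\det P$.

\item[(F2)] \emph{Modular systems} \cite[Lem.~5.3]{KN}. Let $d,d'\ge\alpha$, let
the column degrees of $P\in\K[X]^{\alpha\times\alpha}$ sum to at most $d$, and
let $M$ have degree $d'$ and be coprime to $\det P$. For a vector $h$ of degree
less than $d'$, one finds $P^{-1}h\rem M$ in $\sO(\alpha^{\omega-1}(d+d'))$
operations.

\item[(F3)] \emph{Simultaneous M-Pad\'e approximation} \cite[Lem.~4.11 and
Prop.~4.15]{KN}. Let $\deg M=n$, and let $\deg F_k<n$ and $0\le s_k\le n$ for
$1\le k\le\beta$. In $\sO(\beta^{\omega-1}n)$ operations one finds
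$\ell\le\beta+1$ polynomials $p_i$ and integers $t_i\ge1$ such that
\[
\{u:\deg u<n,\ \deg(F_ku\rem M)<s_k\ \text{for all }k\}
=\Big\{\sum_ip_iq_i:\deg q_i<t_i\Big\}.
\]

\item[(F4)] \emph{Structured solvers} \cite[Thms.~5.4, 5.8, 5.9 and Props.~5.13,
5.14]{KN}. For each of the three structures, one solves $Au=v$ or detects
inconsistency, and finds a nullspace basis, in $\sO(\alpha^{\omega-1}(m+n))$
operations. For Toeplitz-like $A$, the basis is a Toeplitz-like matrix of
displacement rank at most $\alpha+1$. For Cauchy-like $A$, it consists of the
vectors $D(y)^sw_i$ with $0\le s<t_i$, for at most $\alpha+1$ vectors $w_i$,
and is a Vandermonde-like matrix of displacement rank at most $\alpha+1$.

\item[(F5)] \emph{Interpolation bases} \cite[Thm.~1.3, Lem.~2.1 and
Cor.~4.5]{JNSV}. Let $W\in\K^{\beta\times n}$, $\delta\in\Z^\beta$ and
$S\subseteq\{1,\dots,n\}$. In $\sO(\beta^{\omega-1}(n+\beta))$ operations one
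finds the $(-\delta)$-Popov row basis $P$ of the module
\[
\{q\in\K[X]^{1\times\beta}: q(y_j)W_{*j}=0\text{ for }j\in S\},
\]
along with all the vectors $P(y_j)W_{*j}$. The matrix $P$ is column reduced, and
its column degrees $\eta_k$ sum to at most $|S|$. It is also $(-\delta)$-row
reduced with shifted row degrees $\eta-\delta$. Hence, for a polynomial row
vector $p$, the vector $q=pP$ has $\deg q_k<\delta_k$ for all $k$ if and only if
$\deg p_k<\delta_k-\eta_k$ for all $k$.
\end{enumerate}

Setting row $j$ of $H$ to zero sets column $j$ of a Cauchy-like matrix to zero.
Setting row $i$ of $G$ to zero does the same to row $i$ of a Cauchy-like or
Vandermonde-like matrix. So (F4) also solves the subsystems obtained by
discarding such columns or rows.

\section{Row and column spaces as sums of chains}\label{sec:chains}

We first pass between generators and a representation adapted to weights. We
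then give two algorithms that operate on this representation.

\begin{definition}
Fix distinct nodes $y_1,\dots,y_n$. For $W\in\K^{\beta\times n}$ and
$\delta\in\Z^\beta$, the \emph{chain matrix} $\Ch(W,\delta)$ has rows
$W_{k*}D(y)^s$ for $1\le k\le\beta$ and $0\le s<\delta_k$. Its row space is
\[
\{\ev_W(q): q\in\K[X]^{1\times\beta},\ \deg q_k<\delta_k\},
\qquad\text{where }\ev_W(q)=(q(y_j)W_{*j})_{1\le j\le n}.
\]
We call $(W,\delta)$ a \emph{description of width $\beta$} of this space, with
\emph{lengths} $\delta_k$.
\end{definition}

For example, (F4) describes the nullspace of a Cauchy-like matrix with width at
most $\alpha+1$.

\subsection{From generators to chains and back}

The next lemma is a special case of the classical correspondence between
rational and polynomial models in system theory \cite{Fuh}.

\begin{lemma}\label{lem:model}
Let $M,g,P$ be as in (F1), and let $\delta$ be the column degrees of $P$. Then
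\[
\{(ag\rem M)/M: a\in\K[X]\}
=\{qP^{-1}: q\in\K[X]^{1\times\alpha},\ \deg q_k<\delta_k\}.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be in the left-hand side. Then $\varphi P$ is polynomial, because
$gP=0\bmod M$. Its $k$th entry has degree less than $\delta_k$, because
$\varphi$ is strictly proper. This gives one inclusion.

Let $\mu$ be the gcd of $M$ and the entries of $g$. The kernel of
$a\mapsto ag\rem M$ is generated by $M/\mu$, so the left-hand side has dimension
$d-\deg\mu$. The right-hand side has dimension $\deg\det P$. This is the
codimension of the kernel of $p\mapsto gp\rem M$, whose image is the ideal of
$\K[X]/(M)$ generated by $\mu$. So it also equals $d-\deg\mu$.
\end{proof}

For Cauchy-like matrices, the following statement restates
\cite[Lem.~5.11]{KN} in terms of row spaces.

\begin{proposition}\label{prop:chains}
Given a generator of length $\alpha\le\min(m,n)$, one can compute in
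$\sO(\alpha^{\omega-1}(m+n))$ operations a description of width $\alpha$ of the
row space of a Cauchy-like matrix, on the nodes $y$. The same holds for the
column space of a Cauchy-like or Vandermonde-like matrix, on the nodes $x$.
\end{proposition}

\begin{proof}
Let $A$ be Cauchy-like, so that $A_{ij}=G_{i*}H_{j*}^\T/(x_i-y_j)$. Take $M=f_x$
and let $g$ be the interpolant with $g(x_i)=G_{i*}$. By partial fractions, the
space in Lemma~\ref{lem:model} consists of all
$\varphi=\sum_ic_iG_{i*}/(X-x_i)$ with $c\in\K^m$. The $j$th entry of $c^\T A$
is $-\varphi(y_j)H_{j*}^\T$. Since $\det P$ divides $f_x$, each $P(y_j)$ is
invertible, and the row space is described by $\delta$ and
\[
W_{*j}=P(y_j)^{-1}H_{j*}^\T.
\]
To get $W$, interpolate the columns of $H$, apply (F2) modulo $f_y$, and
evaluate. The column space is handled by transposition.

Let $A$ be Vandermonde-like, so that
$A_{ij}=\sum_{0\le s<j}x_i^s\,H_{j-s,*}G_{i*}^\T$. Then
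\[
(Au)_i=c(x_i)G_{i*}^\T,\qquad\text{where }
c=\sum_{s\ge0}X^s\sum_{j>s}u_jH_{j-s,*}.
\]
Take $M=X^n$, $g=\sum_lH_{l*}X^{l-1}$ and $a=\sum_ju_jX^{n-j}$. Comparing
coefficients gives $c=X^{-1}\varphi(1/X)$ for $\varphi=(ag\rem M)/M$. Write
$\varphi=qP^{-1}$ as in Lemma~\ref{lem:model}. Then $c=\bar q\bar P^{-1}$, with
$\bar q_k=X^{\delta_k-1}q_k(1/X)$ and $\bar P=P(1/X)\diag(X^{\delta_k})$. As $u$
varies, $\bar q$ runs over all vectors with $\deg\bar q_k<\delta_k$. The
determinant of $P$ divides $X^n$ and has degree $\sum_k\delta_k$, so
$\det\bar P$ is a nonzero constant. Thus the column space is described by
$\delta$ and $W_{*i}=\bar P(x_i)^{-1}G_{i*}^\T$. The column degrees of $\bar P$
are at most $\delta$, so (F2) modulo $f_x$ gives $W$.
\end{proof}

The converse direction is needed only for the lower bounds.

\begin{lemma}\label{lem:converse}
Let $(W,\delta)$ have width $\alpha$ and positive lengths, and let
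$m=\sum_k\delta_k$. Given $m$ further distinct nodes $x$, one finds in
polynomial time an invertible matrix $U$ such that $U\Ch(W,\delta)$ is
Cauchy-like of displacement rank at most $\alpha$.
\end{lemma}

\begin{proof}
Split $x$ into groups of sizes $\delta_k$, and let $\pi_k$ be the product of
$X-x_i$ over the $k$th group. For $i$ in that group, put
$A_{ij}=W_{kj}\pi_k(y_j)/(x_i-y_j)$. The polynomials $\pi_k/(x_i-X)$ form a basis
of the polynomials of degree less than $\delta_k$, which gives $U$. A generator
is $G_{i*}=e_k^\T$ and $H_{jk}=W_{kj}\pi_k(y_j)$.
\end{proof}

\subsection{Orthogonal spaces and pivots}

\begin{lemma}\label{lem:dual}
From a description of width $\beta$ of $C\subseteq\K^n$, one finds a description
of $C^\perp$ with positive lengths and width at most $\beta+1$, in
$\sO(\beta^{\omega-1}n)$ operations.
\end{lemma}

\begin{proof}
Clipping each $\delta_k$ to $\{0,\dots,n\}$ does not change $C$. If $\deg r<n$,
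then
\[
\frac r{f_y}=\sum_j\frac{r(y_j)}{f_y'(y_j)(X-y_j)}
=\sum_{s\ge0}X^{-s-1}\sum_j\frac{r(y_j)\,y_j^s}{f_y'(y_j)}.
\]
So the inner sums vanish for all $s<\delta_k$ exactly when $\deg r<n-\delta_k$.
Let $F_k$ interpolate the values $f_y'(y_j)W_{kj}$, and take $r=F_ku\rem f_y$.
We see that $(u(y_j))_j\in C^\perp$ if and only if
$\deg(F_ku\rem f_y)<n-\delta_k$ for all $k$. Apply (F3) and evaluate the $p_i$
at $y$.
\end{proof}

An index $j$ is a \emph{pivot} of $C\subseteq\K^n$ if some vector of $C$ has its
first nonzero entry at $j$. Equivalently, in a matrix with row space $C$, column
$j$ is independent of the preceding columns. We find the pivots by the usual
divide and conquer scheme for interpolation bases \cite{BL,JNSV}.

\begin{lemma}\label{lem:pivots}
From a description of width $\beta$ of $C\subseteq\K^n$, one finds the pivots of
$C$, and hence its dimension, in $\sO(\beta^{\omega-1}(n+\beta))$ operations.
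\end{lemma}

\begin{proof}
If $n>\beta$, apply (F5) with $S=\{1,\dots,\lceil n/2\rceil\}$. The pivots in $S$
are those of the space described by $(W_S,\delta)$. By (F5), the vectors of $C$
that vanish on $S$ are the $\ev_W(pP)$ with $\deg p_k<\delta_k-\eta_k$. On the
remaining nodes they are described by $(W',\delta-\eta)$, where
$W'_{*j}=P(y_j)W_{*j}$. This gives two recursive calls of the same width.

If $n\le\beta$, apply (F5) with $S=\{1,\dots,n\}$. Writing $a^+=\max(a,0)$, we get
\[
\dim C=\sum_k\delta_k^+-\sum_k(\delta_k-\eta_k)^+=\sum_k\min(\delta_k,\eta_k)^+.
\]
Suppose that $\ev_W(q)=0$ and $\deg q_k<\eta_k$ for all $k$. Then $qP^{-1}$ is
polynomial, and it is strictly proper since $P$ is column reduced, so $q=0$.
Hence the rows of $\Ch(W,\min(\delta,\eta))$ are independent and form a basis of
$C$. There are at most $n$ of them, and dense elimination finds the pivots in
$O(\beta^\omega)$ operations \cite{IMH}.

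The recursion has $O(1+n/\beta)$ leaves, each of cost $\sO(\beta^\omega)$, and
each of its $O(\log n)$ other layers costs $\sO(\beta^{\omega-1}n)$.
\end{proof}

\section{Approximation algorithms}\label{sec:algo}

We now prove Theorem~\ref{thm:main}, first for nullspace bases and then for the
two nonhomogeneous problems.

\subsection{Sparse nullspace bases}

Let $(W,\delta)$ be a description of width $\alpha$ of the row space of $A$. The
\emph{level} of column $j$ is
\[
\lambda_j=\max\big(\{0\}\cup\{\delta_k: W_{kj}\ne0\}\big).
\]

\begin{lemma}\label{lem:levels}
\begin{enumerate}
\item[(i)] If $Az=0$ and $z_j\ne0$, then $\wt(z)\ge\lambda_j+1$.
\item[(ii)] For $\tau\ge0$, the columns of $A$ of level at most $\tau$ have rank
at most $\alpha\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims depend only on the row space, so we may take $A=\Ch(W,\delta)$.

(i) We may assume $\lambda_j>0$. Choose $k$ with $W_{kj}\ne0$ and
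$\delta_k=\lambda_j$. The vector $(W_{ki}z_i)_i$ is nonzero and satisfies
$\sum_iW_{ki}z_iy_i^s=0$ for $0\le s<\lambda_j$. A square Vandermonde matrix with
distinct nodes is invertible, so this vector has more than $\lambda_j$ nonzero
entries. Hence so does $z$.

(ii) Every chain of length greater than $\tau$ vanishes on these columns. The
other chains have at most $\alpha\tau$ rows in total.
\end{proof}

\begin{algorithm}[ht]
\caption{\texttt{SparseNullspace}}\label{alg:basis}
\begin{algorithmic}[1]
\Require a generator of length $\alpha$ of a Cauchy-like matrix $A$.
\Ensure a set $J$ as in Theorem~\ref{thm:main}(a).
\State $(W,\delta)\gets$ a description of the row space of $A$
\Comment{Proposition~\ref{prop:chains}}
\State renumber the columns and their nodes so that
$\lambda_1\le\dots\le\lambda_n$
\State \Return the set $J$ of pivots of the row space for this order
\Comment{Lemma~\ref{lem:pivots}}
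\end{algorithmic}
\end{algorithm}

The cost of Algorithm~\ref{alg:basis} follows from the two results that it
calls. Its guarantee, and thus Theorem~\ref{thm:main}(a), is given by the next
statement.

\begin{proposition}
In the order used by Algorithm~\ref{alg:basis}, let $j_1<\dots<j_\nu$ be the
indices outside $J$, and let $z_i$ be the fundamental vector of $j_i$. Then
\[
d_i\ge\lambda_{j_i}+1\qquad\text{and}\qquad\wt(z_i)\le\alpha\lambda_{j_i}+1.
\]
\end{proposition}

\begin{proof}
The null vectors supported in $\{1,\dots,j_i-1\}$ form a space of dimension
$i-1$. So among any $i$ independent null vectors, one is nonzero at some
$j\ge j_i$. By Lemma~\ref{lem:levels}(i), its weight is at least
$\lambda_j+1\ge\lambda_{j_i}+1$.

Column $j_i$ is a combination of the pivot columns that precede it. These are
independent and have level at most $\lambda_{j_i}$. By
Lemma~\ref{lem:levels}(ii), there are at most $\alpha\lambda_{j_i}$ of them.
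\end{proof}

\begin{remark}
This sparse basis is itself structured. List the coordinates in $J$ first, split
$y$ accordingly into $y'$ and $y''$, and write the basis as
$N=\left[\begin{smallmatrix}Y\\I\end{smallmatrix}\right]$. From $AN=0$ we get
\[
A_J\big(D(y')Y-YD(y'')\big)=A\big(D(y)N-ND(y'')\big)=-GH^\T N.
\]
As $A_J$ has full column rank, $Y$ is Cauchy-like of displacement rank at most
$\alpha$.
\end{remark}

\subsection{Sparse solutions and residuals}

Both remaining problems ask for a vector of least weight in a coset $v+C$. In
this subsection $C\subseteq\K^n$ is any subspace and $D=D(y)$. The \emph{defect}
of $C$ is $\dim(C+DC)-\dim C$. It is at most the width of any description of
$C$, and it may be smaller. In Algorithm~\ref{alg:support}, the width governs
the cost and the defect governs the ratio.

For a subspace $E$ and $\tau\ge0$, put
\[
E^{[\tau]}=E+DE+\dots+D^\tau E,\qquad B_\tau(E)=\{j: e_j\in E^{[\tau]}\}.
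\]

\begin{lemma}\label{lem:closure}
If $E$ has defect $\kappa$, then $\dim E^{[\tau]}\le\dim E+\kappa\tau$. Every
vector of $E$ of weight at most $\tau+1$ is supported in $B_\tau(E)$.
\end{lemma}

\begin{proof}
Write $E+DE=E+U$ with $\dim U=\kappa$. By induction,
$E^{[\tau]}=E+U+\dots+D^{\tau-1}U$, which proves the first claim. Now let
$c\in E$ have weight at most $\tau+1$, and let $c_j\ne0$. Let $p$ be the product
of $X-y_i$ over the other indices $i$ in the support of $c$. Then
$\deg p\le\tau$, and $p(D)c$ is a nonzero multiple of $e_j$.
\end{proof}

\begin{algorithm}[ht]
\caption{\texttt{SmallSupport}}\label{alg:support}
\begin{algorithmic}[1]
\Require a description of $C\subseteq\K^n$ and a vector $v\notin C$.
\Ensure a set $T$ such that $v\in C+\K^T$.
\State $E\gets C+\K v$
\State by bisection, find the least $\tau\in\{0,\dots,n-1\}$ with
$v\in C+\K^{B_\tau(E)}$
\State $B\gets B_\tau(E)$; renumber the coordinates so that those in $B$ come last
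\State $I\gets$ the set of pivots of $C$ for this order
\State \Return $T=B\setminus I$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:support}
Let $C$ have defect at most $\alpha$ and be given by a description of width
$\beta\ge1$. Let $t\ge1$ be the least weight in $v+C$. Then
Algorithm~\ref{alg:support} is correct, its output satisfies
$|T|\le(\alpha+1)(t-1)+1$, and it uses $\sO(\beta^{\omega-1}(n+\beta))$
operations.
\end{proposition}

\begin{proof}
A vector of weight $t$ in $v+C$ lies in $E$, so it is supported in $B_{t-1}(E)$.
The sets $B_\tau(E)$ increase with $\tau$. Hence the bisection is valid and
returns $\tau\le t-1$.

The space $E$ has dimension $\dim C+1$ and defect at most $\alpha+1$. For every
$\sigma\ge0$ we have $C+\K^{B_\sigma(E)}\subseteq E^{[\sigma]}$, so
Lemma~\ref{lem:closure} gives
\begin{equation}\label{eq:rank}
\dim\big(C+\K^{B_\sigma(E)}\big)-\dim C\le(\alpha+1)\sigma+1.
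\end{equation}

Since $B$ comes last, $I\cap B$ is the set of pivots of $C\cap\K^B$. Therefore
$\K^B=(C\cap\K^B)\oplus\K^T$, and so $C+\K^B=C\oplus\K^T$. This shows that
$v\in C+\K^T$. With \eqref{eq:rank}, it also gives $|T|\le(\alpha+1)\tau+1$.

It remains to bound the cost. To describe $E^{[\tau]}$, add $\tau$ to each
positive length in the description of $C$, and append a chain of length
$\tau+1$ that starts at $v$. Lemma~\ref{lem:dual} gives a description
$(W^*,\delta^*)$ of the orthogonal space, with positive lengths. We have
$e_j\in E^{[\tau]}$ exactly when that orthogonal space vanishes at $j$, so
$B_\tau(E)$ is the set of zero columns of $W^*$. Next,
$v\in C+\K^{B_\tau(E)}$ holds exactly when $C$ and $E$ have the same dimension
after the coordinates in $B_\tau(E)$ are deleted. Lemma~\ref{lem:pivots} tests
this, and also computes $I$. In all, we make $O(\log n)$ calls to the two
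lemmas, with width at most $\beta+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
For (b), (F4) gives a solution $u_0$ and a description of width at most
$\alpha+1$ of the nullspace $C$. If $C=0$, return $u_0$. For $z\in C$ we have
$AD(y)z=-GH^\T z$. So $A$ maps $C+D(y)C$ into the column space of $G$, and $C$
has defect at most $\alpha$, as observed in \cite[Rem.~5.15]{KN}. Run
Algorithm~\ref{alg:support} on $C$ and $u_0$. The system has a solution
supported in $T$, and (F4) finds one.

For (c), let $C\subseteq\K^m$ be the column space of $A$. By
Proposition~\ref{prop:chains} it has a description of width $\alpha$, and hence
defect at most $\alpha$. Run Algorithm~\ref{alg:support} on $C$ and $v$. The
equations of $Au=v$ with index outside $T$ are consistent, and (F4) solves them.
\end{proof}

\begin{corollary}\label{cor:decode}
In Proposition~\ref{prop:support}, suppose that all nonzero vectors of $C$ have
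weight at least $d$, and that $t\le(d+\alpha-2)/(\alpha+1)$. Then $v+C$ has a
unique vector of weight $t$, and this is its only vector supported in $T$.
\end{corollary}

\begin{proof}
Let $B'=B_{t-1}(E)$. By \eqref{eq:rank}, the images in $\K^n/C$ of the $e_j$ with
$j\in B'$ span a space of dimension at most $(\alpha+1)(t-1)+1\le d-2$. If they
were dependent, some set of at most $d-1$ of them would be dependent, which the
definition of $d$ excludes. So at most one vector of $v+C$ is supported in $B'$.
The set $B'$ contains $T$ and the support of every vector of weight $t$ in
$v+C$.
\end{proof}

For $\alpha=1$, this is decoding up to the classical radius $(d-1)/2$.

\section{Lower bounds for diagonal operators}\label{sec:diag}

By Lemma~\ref{lem:converse}, over a large enough field a system whose matrix is
a chain matrix of width $\alpha$ is equivalent to a Cauchy-like system of
displacement rank at most $\alpha$. Both reductions below build chain matrices.

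\subsection{Ratios below \texorpdfstring{$\alpha$}{alpha}}

Take an instance of noisy polynomial reconstruction over $\F_Q$, and an integer
$N\ge2$. Define $W\in\F_Q^{\alpha\times n}$ by $W_{lj}=z_j^{l-1}$, and let
$\Ch_r$ be the chain matrix of $W$ with all lengths equal to $r$. Its rows are
$(y_j^sz_j^{l-1})_j$ for $0\le s<r$ and $1\le l\le\alpha$.

\begin{lemma}\label{lem:noise}
Suppose that $Q\ge2\alpha(2n+1)^{\alpha N}$. With probability at least
$1-2^{-k}$, every null vector of $\Ch_{(N+1)k}$ of weight at most $\alpha Nk$ has
at most $k$ nonzero entries outside $S$.
\end{lemma}

\begin{proof}
Let $w=\alpha Nk$, which is the number of rows of $\Ch_{Nk}$. Order the indices
so that $S$ comes first. Consider pairs $(T,U)$ with $|T|\le w$,
$U\subseteq T\setminus S$ and $|U|=k+1$. Call such a pair \emph{bad} if, for each
$j\in U$, column $j$ of $\Ch_{Nk}$ is in the span of the preceding columns with
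index in $T$.

Suppose that a null vector $c$ violates the claim, and let $T$ be its support.
The vectors $D(y)^sc$ for $0\le s\le k$ are null vectors of $\Ch_{Nk}$ supported
in $T$. Their restrictions to $T\setminus S$ are independent, since
$|T\setminus S|\ge k+1$. So the nullity of the columns in $T$ exceeds that of the
columns in $T\cap S$ by at least $k+1$. Hence some pair $(T,U)$ is bad.

Now fix a pair and reveal the $z_j$ in order. When we reach $j\in U$, fewer than
$w$ indices of $T$ precede it. So there are polynomials $q_1,\dots,q_\alpha$ of
degree less than $Nk$, not all zero and chosen without looking at $z_j$, such
that
\[
\sum_lq_l(y_i)z_i^{l-1}=0\qquad\text{for all }i\in T\text{ preceding }j.
\]
Dividing all $q_l$ by a common power of $X-y_j$ preserves these equations, so we
may assume that some $q_l(y_j)$ is nonzero. If column $j$ is in the span of the
preceding ones, then $z_j$ is a root of the nonzero polynomial
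$\sum_lq_l(y_j)Z^{l-1}$. This has conditional probability less than $\alpha/Q$.
Thus the pair is bad with probability at most $(\alpha/Q)^{k+1}$.

There are at most $(2n+1)^w$ pairs, and
$(2n+1)^{\alpha Nk}(\alpha/Q)^{k+1}\le2^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Since $\gamma<\alpha$, we can fix $N\ge2$ with $\gamma(N+\alpha+1)\le\alpha N$.
Put $a=N+\alpha+1$, $b=2\alpha N+2$ and $r=(N+1)k$. We have
$n\ge ak\ge\alpha+3$. So $Q\ge n^b$ implies the hypothesis of
Lemma~\ref{lem:noise}, and it leaves enough nodes for the uses of
Lemma~\ref{lem:converse} below.

Assume first that we can approximate the sparsest null vector. On $S$, each row
of $\Ch_r$ lists the values of a polynomial $X^sf^{l-1}$ of degree less than
$(N+\alpha)k$. Hence any $ak$ columns with index in $S$ are dependent. The
approximation algorithm, applied through Lemma~\ref{lem:converse}, returns a
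nonzero null vector $c$ of $\Ch_r$ of weight at most $\gamma ak\le\alpha Nk$.

The first row of $W$ has no zero entry, so $\wt(c)\ge r+1\ge3k+1$ by
Lemma~\ref{lem:levels}(i). Except with probability $2^{-k}$, at most $k$ indices
in the support of $c$ lie outside $S$. On this support, the polynomials of
degree at most $k$ form a Reed--Solomon code of distance at least $2k+1$. Unique
decoding therefore recovers $f$.

The other hypotheses imply the first one for our matrices. Suppose that we can
approximate Problem~\ref{pb:sol}. For each column that is a combination of the
others, find a sparse such combination, and keep the best. The smallest optimum
is $d_1-1$, so this yields a null vector of weight at most
$\gamma(d_1-1)+1\le\gamma d_1$.

Finally, by (F4), an instance of Problem~\ref{pb:sol} is an instance of
Problem~\ref{pb:res} whose right-hand side is a particular solution and whose
matrix is a nullspace basis. That basis is Vandermonde-like of displacement rank
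at most $\alpha+1$. It is the transpose of a chain matrix with at most $n$ rows
and width at most $\alpha+1$, so Lemma~\ref{lem:converse} also gives a
Cauchy-like basis with the same bound on the displacement rank.
\end{proof}

\subsection{NP-hardness at displacement rank two}

Let $V$ be the $r\times Q$ matrix with columns $(1,y,\dots,y^{r-1})^\T$ for
$y\in\F_Q$, where $r\le Q$. Any $r$ of its columns are independent. A standard
second moment computation shows that, for large $Q$, most vectors are
combinations of slightly more than $r/2$ columns.

\begin{lemma}\label{lem:cover}
Let $h,w\ge1$ be integers, let $r=2hw$ and $t=(h+1)w$, and let
$Q\ge2(1+2t)^{h+1}$. Fix a set of at least $Q/2$ columns of $V$. With probability
at least $4/5$, a uniform vector of $\F_Q^r$ is in the span of some $t$ of them.
\end{lemma}

\begin{proof}
Let $Y$ count the $t$-subsets whose span contains the vector. Each one does so
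with probability $Q^{t-r}$. If two subsets share $j$ columns, their spans meet in
dimension $2t-\min(r,2t-j)=\max(2w,j)$. Two independent uniform subsets share
exactly $j$ columns with probability $p_j\le\binom tj(2t/Q)^j$. Hence
\[
\frac{\mathbb E[Y^2]}{\mathbb E[Y]^2}=\sum_jp_j\,Q^{\max(0,j-2w)}
\le1+\frac{(1+2t)^t}{Q^{2w}}\le\frac54.
\]
The claim follows from $\Pr[Y>0]\ge\mathbb E[Y]^2/\mathbb E[Y^2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Fix an integer $h$ with $\gamma(h+2)<2h$. We start from the gap version of set
cover due to \cite{BGLR}, in the form used in \cite{ABSS}. Given
$B\in\{0,1\}^{M\times N}$ and an integer $w$, it is NP-hard to distinguish the
following cases:
\begin{itemize}
\item \emph{yes}: some set of at most $w$ columns sums over $\Z$ to the all-ones
vector $\mathbf1$;
\item \emph{no}: every set of columns whose supports cover all rows has size at
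least $2hw$.
\end{itemize}
We may assume $M\ge2$ and $1\le w\le N$. Define $r$ and $t$ as in
Lemma~\ref{lem:cover}, and let $Q$ be the least power of $2$ that is at least
$2N$ and at least $2(1+2t)^{h+1}$. It is polynomial in the input size. Construct
$\K=\F_{Q^M}$ with a basis $\theta_1,\dots,\theta_M$ over $\F_Q$. Draw
$s\in\F_Q^r$ uniformly, and consider the following system in $u\in\K^Q$:
\begin{equation}\label{eq:system}
Vu=s,\qquad\sum_{j=1}^N\Big(\sum_{i=1}^M\theta_iB_{ij}\Big)u_j=\sum_{i=1}^M\theta_i.
\end{equation}
Its matrix consists of two chains, of lengths $r$ and $1$. Since $|\K|\ge Q^2$,
Lemma~\ref{lem:converse} turns it into a Cauchy-like system $Au=v$ of
displacement rank at most $2$. If $u$ has entries in $\F_Q$, the last equation
of \eqref{eq:system} is equivalent to $B(u_1,\dots,u_N)^\T=\mathbf1$.

In the yes case, let $(u_1,\dots,u_N)$ be the indicator vector of an exact cover.
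What remains of $s$ after subtracting its contribution is uniform. With
probability at least $4/5$, it is a combination of $t$ of the last $Q-N$ columns
of $V$. This gives a solution of weight at most $(h+2)w$.

In the no case, suppose that a solution $u$ has weight less than $r$. The columns
of $V$ on its support are independent, and $V$ and $s$ have entries in $\F_Q$,
so $u$ has entries in $\F_Q$. Then the support of $(u_1,\dots,u_N)$ is a cover of
size less than $2hw$, a contradiction. So all solutions have weight at least
$2hw>\gamma(h+2)w$. This proves the claim on Problem~\ref{pb:sol}.

For null vectors, note that $v\ne0$. Choose $i$ with $v_i\ne0$, and put
$a=A_{i*}/v_i$ and $A'=A-va$. The nullspace of $A'$ is $\{u: Au\in\K v\}$. Since
$aD(y)=x_ia-G_{i*}H^\T/v_i$, the rows of $D(x)A'-A'D(y)$ lie in the span of $a$
and the rows of $H^\T$. So $A'$ has displacement rank at most $3$. A nonzero null
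vector of $A'$ is either a multiple of a solution of \eqref{eq:system}, or a null
vector of $V$, which has weight greater than $r$. The same gap follows.
\end{proof}

\section{Lower bounds for shift operators}\label{sec:shift}

We build a Hankel matrix in which some columns encode those of a given matrix,
and the other columns offer no advantage.

Let $B\in\K^{M\times N}$ and $b\in\K^M$. Put $R=2M(N+1)$ and $L=4R^3$. The
\emph{marks} are the integers $\rho_i=2Ri^2+i$ for $0\le i<R$; they lie in
$[0,L/2)$. A nonzero difference $\rho_i-\rho_j$ determines $i-j$, by reduction
modulo $2R$, and then $i+j$. So these differences are pairwise distinct modulo
$L$. Equivalently, two translates of the set of marks by different elements of
$\Z/L\Z$ have at most one common point.

Give $\rho_i$ the \emph{color} $1+(i\bmod M)$. Each color occurs $N+1$ times in
the lower half $\{\rho_i: i<R/2\}$ and $N+1$ times in the upper half. For
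$c\in\K^M$, let $\widehat c\in\K^L$, indexed from $0$, have the entry $c_k$ at
each mark of color $k$, and zeros elsewhere. Let $\xi$ be the concatenation of
$\widehat{B_{*1}},\dots,\widehat{B_{*N}}$, and define
\[
\mathcal H=(\xi_{i+p})_{0\le i<L,\ 0\le p\le(N-1)L}.
\]
We refer to column $p=(j-1)L+s$, with $0\le s<L$, as column $(j,s)$. Note that
$s>0$ implies $j<N$.

\begin{lemma}\label{lem:hankel}
Each $c$ with $Bc=b$ gives a vector $u$ of the same weight with
$\mathcal Hu=\widehat b$. Conversely, from $u$ with $\mathcal Hu=\widehat b$ and
$\wt(u)\le N$, one finds in polynomial time a vector $c$ with $Bc=b$ and
$\wt(c)\le\wt(u)$. If $b=0$ and $u\ne0$, one finds such a $c$ that is nonzero.
\end{lemma}

\begin{proof}
Column $(j,0)$ equals $\widehat{B_{*j}}$, which proves the first claim.

In general, column $(j,s)$ is supported in the rows $(\rho-s)\bmod L$, where
$\rho$ is a mark. If $\rho$ has color $k$, the entry in that row is $B_{kj}$ when
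$\rho\ge s$, and $B_{k,j+1}$ when $\rho<s$.

Given $u$, call $s$ \emph{active} if $s=0$ or if some $u_{(j,s)}$ is nonzero.
There are at most $N+1$ active values. For each of them we select a half of the
marks and define $c^{(s)}\in\K^N$ as follows, with unassigned entries equal to
zero.
\begin{itemize}
\item If $s\le\rho_{R/2}$, select the upper half and set $c^{(s)}_j=u_{(j,s)}$.
\item Otherwise, select the lower half and set $c^{(s)}_{j+1}=u_{(j,s)}$.
\end{itemize}
In both cases, for a selected mark $\rho$ of color $k$, the columns $(j,s)$
together contribute $(Bc^{(s)})_k$ to row $(\rho-s)\bmod L$ of $\mathcal Hu$.

Fix an active $s$ and a color $k$. There are $N+1$ such rows, and for each other
active $s'$, the translate of the marks by $-s'$ contains at most one of them. So
one of these rows is in no other active translate. The entry of $\widehat b$ in
this row is $b_k$ if $s=0$. If $s\ne0$ it is zero, because $0$ is active. We
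conclude that
\[
Bc^{(0)}=b,\qquad Bc^{(s)}=0\quad\text{for active }s\ne0.
\]
The weights of the $c^{(s)}$ sum to $\wt(u)$. Return $c^{(0)}$, or any nonzero
$c^{(s)}$ when $b=0$ and $u\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
A feasible instance for $B$ has optimum at most $N$. By Lemma~\ref{lem:hankel},
the instance for $\mathcal H$ has the same optimum. A feasible vector of weight
at most $N$ is converted back by the lemma. A heavier one can be replaced by any
feasible vector for $B$, found by elimination. Reversing the rows of
$\mathcal H$ and $\widehat b$ gives an $L\times n$ Toeplitz matrix $A$, where
$n=(N-1)L+1$. This proves (a).

For (b), take distinct $x_1,\dots,x_L$ and multiply the system by the invertible
matrix $V=(x_i^{j-1})_{1\le i,j\le L}$. We have $D(x)V=VZ_L+ge_L^\T$ with
$g=(x_i^L)_i$. Therefore
\[
VA-D(x)VAZ_n^\T=V(A-Z_LAZ_n^\T)-ge_L^\T AZ_n^\T.
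\]
A Toeplitz matrix has displacement rank at most $2$, so this has rank at most
$3$.

For (c), (F4) gives a solution $u_0$ of the Toeplitz system and a Toeplitz-like
nullspace basis $A'$ of displacement rank at most $3$. The solutions of the
system are exactly the residuals $u_0-A'u$.

The hardness claims now follow from \cite{ABSS} for Problem~\ref{pb:sol} and from
\cite{DMS,CW} for null vectors. In (b), extending the field does not change the
optimum, because it does not change the rank of any submatrix.
\end{proof}

\end{document}
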